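# Sharp Horizons for Diffusion on Graphons

Claude

*Autonomous unpublished manuscript*

## Abstract

DiPhon generates graphs by reversing a Jacobi diffusion on the edges, starting from stationary noise at a finite horizon $T$. We ask how $T$ must grow with the number of nodes $N$ when the score is exact. To every graphon we attach an index $k\in\{1,2,\dots,\infty\}$, computed from rooted homomorphism densities. We prove that the horizon needed for accuracy in total variation is $(\frac12+\frac1{4k})\kappa^{-1}\log N$, where $\kappa$ is the rate of mean reversion. For finite $k$ we find the exact error profile, and for $k=\infty$ the formula needs only a mild nondegeneracy condition. For every graphon with nonconstant degrees, this horizon is shorter than the forward mixing time by a constant factor. For the two-community block model, the limiting error is an explicit function of the Parisi measure of the Sherrington–Kirkpatrick spin glass. At the critical horizon the output is asymptotically exact, although the initialization is asymptotically singular to the law it replaces. At a fixed horizon, however large, the same sampler can lose one community entirely.

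## 1 Introduction

A graphon describes a random graph at every size, which makes it a natural target for a generator that is trained on small graphs and deployed on large ones. Rozada et al. [1] build such a generator, DiPhon, from the Jacobi diffusion of [2]. They show that its forward process approaches the Erdős–Rényi graphon when first $t\to\infty$ and then $N\to\infty$.

A sampler does not take the first limit. It stops at a horizon $T$, replaces the forward law by stationary noise, and runs backward. We study what this replacement does to the generated graph as $N$ grows. We assume an exact score and exact integration, so the replacement is the only source of error.

The usual bound on this error is the distance between the forward law and stationarity. For graphons, that bound generally gives the wrong constant in front of $\log N$. It can even tend to one while the error tends to zero. Our contributions are the following.

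- **C1** We determine the horizon in terms of an index $k$ of the graphon, with the limiting error profile whenever $k<\infty$ (Theorem 1).
- **C2** We compute the first indices and show that the constants $3/4$, $5/8$, $7/12$ and $1/2$ all occur (Proposition 1).
- **C3** For the block model of [1], we compute the error throughout the critical window in terms of the Parisi measure (Theorem 2).
- **C4** We show that at every sufficiently large fixed horizon, this block model collapses to an Erdős–Rényi graph (Theorem 3).

Section 3 treats general graphons, Section 4 treats the block model, and Section 5 states the limits of the analysis. All proofs are in the appendices.

## 2 Related work

**Initialization error in diffusion models.** General convergence guarantees control the initialization through forward mixing and data processing [4, 5]. Other works locate the times at which the reverse process selects features of a sample [6, 7]. Experiments in [8] show that an exact score can forget a wrong initialization locally while still misallocating mass between modes. For graphs, Jamadandi, Keriven and Roumy [9] prove that several neural architectures map Erdős–Rényi inputs to nearly constant predictions. Their obstruction comes from the architecture, whereas the collapse in Theorem 3 occurs with the Bayes-optimal denoiser. We know of no earlier sharp horizon or error profile for graphon targets.

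**Planted models and spin glasses.** It is classical that the posterior of a planted model, evaluated on pure noise, is a spin glass [10]. The distance between planted and null *observations* has been studied in [11, 12, 13], and their contiguity has been used to analyze diffusion samplers [14]. We instead need the distance between the *outputs* of the posterior, including where contiguity fails. Our proofs use the cavity method [15], Lindeberg replacement and free-energy universality [16], and known properties of the Parisi formula [17–20].

## 3 From forward mixing to sampling accuracy

### 3.1 Preliminaries

**Graphons.** Fix a symmetric Borel function $W:[0,1]^2\to[0,1]$. Under the target law $P$, the labels $x_1,\dots,x_N$ are independent and uniform. Given the labels, the $M=\binom N2$ edges are independent, with $A_e\sim\mathrm{Ber}(w_e)$ and $w_e=W(x_i,x_j)$ for $e=\{i,j\}$.

**The forward process.** As in the scalability experiments of [1], each edge follows an independent Jacobi diffusion with constant parameters $\kappa,\sigma>0$ and $\mu\in(0,1)$:

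$$dY_t=\kappa(\mu-Y_t)\,dt+\sigma\sqrt{Y_t(1-Y_t)}\,dB_t,\qquad Y_0=A_e .$$

Its stationary Beta law $\pi$ has mean $\mu$ and variance $v=\sigma^2\mu(1-\mu)/(2\kappa+\sigma^2)$. Set

$$\phi(y)=\frac{y-\mu}{\sqrt v},\qquad \varepsilon=\frac{e^{-\kappa T}}{\sqrt v},\qquad \lambda=N\varepsilon^2,\qquad U=W-\mu .$$

Let $\ell_w=w\ell_1+(1-w)\ell_0$ be the $\pi$-density of $Y_T$ when $Y_0\sim\mathrm{Ber}(w)$. In the spectral expansion of the transition density [1, Appendix B], the first nonconstant mode is $\phi$, with rate $\kappa$. The remaining rates exceed $2\kappa$ and grow quadratically, while the sup norms of the eigenfunctions grow polynomially [21, Theorem 7.32.1]. Hence, for $T\ge1$,

$$\ell_w=1+\varepsilon(w-\mu)\phi+\varepsilon^2\psi_w,\qquad \|\psi_w\|_\infty\le C,\qquad \psi_w\perp 1,\phi\ \text{ in }L^2(\pi).\tag{1}$$

We always take $T\ge T_0$, where $T_0\ge 1$ is large enough that $\varepsilon\le1$ and $|\ell_w-1|\le1/2$.

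### 3.2 The exact sampler

The exact time reversal sends a state $Y$ at time $T$ to the conditional law of the clean graph given $Y$. Starting it from $\pi^{\otimes M}$ gives the joint law

$$Q(dx,A,dY)=\frac{P(dx,A)}{Z(Y)}\prod_e\ell_{A_e}(Y_e)\,\pi(dY_e),\qquad Z(Y)=\int\prod_e\ell_{w_e}(Y_e)\,dx .\tag{2}$$

Subscripts denote marginals. The sampling error, and the horizon at accuracy $\alpha\in(0,1)$, are

$$\Delta_N(T)=\mathrm{TV}(Q_A,P_A),\qquad T_N(\alpha)=\inf\{T\ge T_0:\ \Delta_N(T')\le\alpha\text{ for all }T'\ge T\}.$$

### 3.3 The index of a graphon

When $\lambda$ is small, the main effect of the initialization is to distort the distribution of the labels. We describe this distortion by a formal power series, which is the expansion of the replica-symmetric cavity equations.

For a symmetric kernel $K$ and $n\ge1$, define

$$\Psi_n(K)(z_1,\dots,z_n)=\sum_{j\ge0}\binom{-n}{j}\sum_{H}\int\prod_{\{a,b\}\in E(H)}\bigl(e^{K(z_a,z_b)}-1\bigr)\,dz_{n+1}\cdots dz_{n+j}.\tag{3}$$

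Here $H$ ranges over simple graphs on $\{1,\dots,n+j\}$ in which only the *roots* $1,\dots,n$ may be isolated. Define formal power series in $\lambda$ by

$$\nu_n=\Psi_n(\lambda\omega),\qquad \omega(z,z')=\iint U(z,u)\,\nu_2(u,u')\,U(z',u')\,du\,du'.\tag{4}$$

Each $H$ has at least $j/2$ edges, so every coefficient is a finite sum. The coefficient of $\lambda^m$ in $\nu_2$ involves only lower-order coefficients of $\omega$. Thus (4) has a unique solution, and its coefficients are bounded functions. Write

$$\nu_1=1+\lambda f_1+\lambda^2f_2+\cdots .$$

The **index** $k=k(W,\mu)$ is the least $m$ with $\|f_m\|_2>0$, and $k=\infty$ if there is none. Let $\Phi$ be the standard normal distribution function.

**Theorem 1 (Sharp horizon).** *Let $W$ have index $k$, and let $T$ depend on $N\to\infty$.*

1. *If $k<\infty$ and $\sqrt N\lambda^k\to c\in[0,\infty)$, then $\Delta_N(T)\to2\Phi(c\|f_k\|_2/2)-1$.*
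2. *If $k=\infty$ and $\lambda\le N^{-\gamma}$ for some $\gamma>0$, then $\Delta_N(T)\to0$.*
3. *Suppose that $W$ is bounded away from $0$ and $1$ and is not almost everywhere equal to $\mu$. If $\varepsilon\to0$ and $\lambda\to\infty$, then $\Delta_N(T)\to1$.*

*Consequently, for every $\alpha\in(0,1)$ and every graphon of finite index,*

$$T_N(\alpha)=\Bigl(\frac12+\frac1{4k}\Bigr)\frac{\log N}{\kappa}+O(1).$$

*If $k=\infty$ and $W$ is as in part 3, then $T_N(\alpha)=(\frac12+o(1))\kappa^{-1}\log N$.*

For convergence in homomorphism density, the criterion used in [1], one horizon serves all graphons.

**Corollary 1 (Homomorphism densities).** *If $T-(2\kappa)^{-1}\log N\to\infty$, then $t(H,A)\to t(H,W)$ in $Q$-probability, for every graphon $W$ and every finite simple graph $H$.*

Appendix B proves both results. The first indices can be read from the centered degree function $d(z)=\int U(z,u)\,du$ and its moments $a_j=\int d^j$. We write $Ud(z)=\int U(z,u)d(u)\,du$.

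**Proposition 1 (First indices).** *If $d$ is constant, then $k=\infty$. Otherwise:*

1. *$f_1=-a_1(d-a_1)$.*
2. *If $a_1=0$, then $f_2=-a_2\bigl(Ud+\tfrac12d^2-\tfrac32a_2\bigr)$.*
3. *If $a_1=0$ and $f_2=0$, then $\int d\,f_3=a_3(9a_2^2-a_4)/24$.*

Note that $a_1=0$ means that $\mu$ equals the edge density. The table gives examples, with times in units of $\kappa^{-1}\log N$ and with $b\neq0$ small. Appendix C contains the proof and the computations.

| Graphon | $k$ | Forward mixing time is at least | Sampler horizon |
|---|---|---|---|
| Nonconstant degrees, density $\ne\mu$ | 1 | 1 | 3/4 |
| $U(x,y)=b(x+y-1)$ | 2 | 3/4 | 5/8 |
| Blocks of masses $\frac13,\frac23$, with $(U_{11},U_{12},U_{22})=b\,(4,2,-3)$ | 3 | 3/4 | 7/12 |
| Constant degree $\neq\mu$, bounded away from 0 and 1 | $\infty$ | 1 | 1/2 |

In particular, matching $\mu$ to the edge density strictly shortens the horizon for every graphon with nonconstant degrees.

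## 4 The two-community block model

We now take the model used for the moment experiments of [1]. It has two blocks of mass $1/2$, with edge probabilities $p$ inside blocks and $q$ across them, and $\mu=(p+q)/2$. We assume $p\ne q$ and $p,q\in(0,1)$, and put $\delta=(p-q)/2$. The index is infinite, so the horizon is near $(2\kappa)^{-1}\log N$.

### 4.1 The critical window

The Sherrington–Kirkpatrick free energy is

$$\mathsf F(\beta)=\lim_{N\to\infty}\frac1N\,\mathbb E\log\sum_{s\in\{\pm1\}^N}\exp\Bigl(\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}s_is_j\Bigr),$$

where the $g_{ij}$ are independent standard Gaussians. It is given by the Parisi formula [17]. Let $r(\beta)$ be the second moment of the Parisi measure, which is unique [20]. We use two known facts. First, $\mathsf F$ is differentiable [18], with

$$\mathsf F'(\beta)=\tfrac\beta2\bigl(1-r(\beta)\bigr).\tag{5}$$

Second, $r(\beta)=0$ if and only if $\beta\le1$ [11, 19].

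**Theorem 2 (Parisi profile).** *If $\delta^2\lambda\to\beta^2$ with $\beta\in(0,\infty)$, then*

$$\Delta_N(T)\longrightarrow 2\Phi\!\left(\frac{\sqrt{p(1-p)+q(1-q)}}{2|p-q|}\;\beta^2\,r(\beta)\right)-1 .$$

*More precisely, $Q_A$ is within total variation $o(1)$ of the two-community block model with parameters*

$$p^*=p-\varepsilon^2\delta\,r(\beta)\,p(1-p),\qquad q^*=q+\varepsilon^2\delta\,r(\beta)\,q(1-q).$$

*At $\beta=1$ the sampling error tends to zero, while the total variation distance between $\pi^{\otimes M}$ and the forward law at time $T$ tends to one.*

The proof is in Appendix D. The theorem locates the horizon including its additive constant:

$$T^*=\frac1{2\kappa}\log\frac{N(p-q)^2}{4v}.$$

At $T=T^*+u$ with $u$ fixed, the sampler is asymptotically exact if and only if $u\ge0$. For $u<0$, the posterior at the initial noise is in the spin-glass phase. Its only detectable effect on the output is a loss of contrast of order $1/N$ between the communities.

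### 4.2 A fixed horizon

If $T$ is held fixed as the graph grows, the error can become macroscopic.

**Theorem 3 (Collapse).** *Suppose that $(p-q)(1-p-q)>0$. For every sufficiently large fixed $T$,*

$$\mathrm{TV}\bigl(Q_A,\,G(N,p_T)\bigr)\to0,\qquad p_T=\int\frac{p\,\ell_1}{\ell_p}\,d\pi=p+O(e^{-2\kappa T}).$$

The proof is in Appendix E. The skewness of the Beta law acts as a ferromagnetic interaction, and it puts all nodes in one community. For the values $p=0.7$ and $q=0.2$ of [1], the two orders of limits therefore disagree. Taking $T\to\infty$ first gives the block model, of density $0.45$. Taking $N\to\infty$ first gives the constant graphon $0.7$.

## 5 Discussion and limitations

Theorems 1 and 2 use only the expansion (1), and Theorem 3 also uses the sign of the skewness of $\pi$. All three therefore hold for the discrete noise that resamples each edge from $\mathrm{Ber}(\mu)$ at rate $\kappa$, as in [3]. In that case $v=\mu(1-\mu)$ and $\psi_w=0$.

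Our results are asymptotic and concern the exact reversal for a single graphon. They do not cover learned scores, the plug-in score of [1], numerical integration, or mixtures of graphons. We do not know which finite indices $k\ge4$ occur. For infinite index, we obtain the profile inside the critical window only for the model of Section 4.

## 6 Conclusion

Exact graph generation needs a horizon that is logarithmic in the number of nodes, with a constant set by the index of the graphon. Forward mixing generally overestimates this constant. For the two-community model, exact generation begins at the spin-glass transition, and the Parisi measure gives the error below it.

## Appendix A. Tools and the removal of one edge

Constants may depend on $W,\kappa,\sigma,\mu$ and on fixed orders and exponents, but never on $N$ or $T$. We use Pinsker's inequality and the following standard facts; see [22] for the entropy and concentration inequalities.

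**(F1)** If $P'=\bigotimes_iP'_i$, then $\mathrm{KL}(Q'\|P')\le\sum_i\mathbb E_{Q'}\,\chi^2\bigl(Q'(X_i\in\cdot\mid X_{-i})\,\|\,P'_i\bigr)$. This is tensorization of entropy combined with $\mathrm{KL}\le\chi^2$.

**(F2)** Let $D=\mathrm{KL}(Q'\|P')$. Every event satisfies $Q'(\mathcal A)\le(D+\log2)/\log(1/P'(\mathcal A))$. If $F$ is a sum of terms that are independent, centered and bounded by $b_i$ under $P'$, then $\mathbb E_{Q'}F^2\le C(1+D)\sum b_i^2$. Both bounds follow from the variational formula for entropy, using Hoeffding's inequality for the second.

**(F3)** If $\log(dQ'/dP')$ converges in law to $\mathcal N(-c^2/2,c^2)$ under $P'$, then $\mathrm{TV}(Q',P')\to2\Phi(c/2)-1$.

**(F4)** Let the $\xi_e$ be independent, centered and bounded by $C$. The maximum of $|\sum_ec_e\xi_e|$ over at most $C^N$ fixed arrays with $|c_e|\le C$ is $O(N^{3/2})$ in every $L^t$ with $t<\infty$. This follows from Hoeffding's inequality and a union bound.

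Write $\langle\cdot\rangle$ for the posterior average over $x$ given $Y$. *Replicas* are further posterior samples, independent of each other and of $(x,A)$ given $Y$. A subscript $-e$ on $Z$ or on the posterior means that the factor of edge $e$ is omitted. Set $\hat w_e=\langle w_e\rangle_{-e}$, and let $\mathcal F_e$ be generated by $(x,A_{-e},Y_{-e})$.

**Lemma 1 (One edge).** *Under $Q$,*

$$Q(A_e=1\mid\mathcal F_e)=w_e-\varepsilon^2w_e(1-w_e)(\hat w_e-\mu)+O(\varepsilon^3),\tag{6}$$

$$\mathbb E[\phi(Y_e)\mid\mathcal F_e,A_e]=\varepsilon(A_e-\hat w_e)+O(\varepsilon^2).\tag{7}$$

*If $x'$ is a replica, then*

$$\mathrm{KL}(Q_{A|x,x'}\,\|\,P_{A|x})\le C\lambda^2,\qquad \mathrm{KL}(Q_{Y|x}\,\|\,\pi^{\otimes M})\le CM\varepsilon^2,\tag{8}$$

*uniformly in the conditioning.*

*Proof.* Since $\ell_w$ is affine in $w$, we have $Z=Z_{-e}\,\ell_{\hat w_e}(Y_e)$. Given $\mathcal F_e$, the law of $(A_e,Y_e)$ is therefore proportional to $\mathrm{Ber}(w_e)(a)\,\ell_a(y)h(y)\,\pi(dy)$, with $h=1/\ell_{\hat w_e}$. By (1), $\ell_ah=1+\varepsilon(a-\hat w_e)\phi+O(\varepsilon^2)$, which gives (7). Moreover,

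$$Q(A_e=1\mid\mathcal F_e)=w_e+w_e(1-w_e)\,\frac{\int(\ell_1-\ell_0)(h-1)\,d\pi}{\int\ell_{w_e}h\,d\pi},$$

which gives (6).

Conditioning also on $x'$ replaces $h$ by $\ell_{w'_e}/\ell_{\hat w_e}^2=1+O(\varepsilon)$. The conditional probability is then $w_e+w_e(1-w_e)O(\varepsilon^2)$, and this persists after averaging over $Y_{-e}$. Each term in (F1) is thus $O(\varepsilon^4)$, which gives the first bound in (8). Finally, given $(x,Y_{-e})$, the $\pi$-density of $Y_e$ is $1+O(\varepsilon)$, and (F1) gives the second bound. ∎

By (2), the density of $Q_{x,A}$ with respect to $P_{x,A}$ depends only on $A$. Together with (8), this yields

$$\Delta_N(T)=\mathrm{TV}(Q_{x,A},P_{x,A})=\mathrm{TV}(Q_x,P_x)+O(\lambda).\tag{9}$$

## Appendix B. Proof of the sharp-horizon theorem

### B.1 The law of the labels

Let $Q_N^{(n)}$ be the law of $n$ replicas, viewed as $N$ vectors $(x_i^1,\dots,x_i^n)\in[0,1]^n$. Let $\nu_n^{\le m}$ be the truncation of $\nu_n$ at degree $m$.

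**Lemma 2 (Product approximation to every order).** *For all $n\ge1$ and $m\ge0$, we have $\int\nu_n^{\le m}=1$. There are $C,\lambda_0>0$ such that, whenever $\lambda\le\lambda_0$,*

$$\mathrm{KL}\bigl(Q_N^{(n)}\,\big\|\,(\nu_n^{\le m})^{\otimes N}\bigr)\le C(\lambda^2+N\lambda^{2m+2}).$$

*Proof.* We use induction on $m$, for all $n$ simultaneously. Assume $\lambda\le1$.

**Adding a vertex.** A subscript $-$ refers to the system on the first $N-1$ vertices, with the same $T$. For $y=(Y_{iN})_{i<N}$, set

$$\Lambda(z,x)=\prod_{i<N}\ell_{W(z,x_i)}(y_i),\qquad V=\Bigl\langle\int\Lambda(z,x)\,dz\Bigr\rangle_- .$$

Then $Z=Z_-V$. The density of $Q_N^{(n)}$ with respect to $Q^{(n)}_{N-1}\otimes dz_1\cdots dz_n$ is therefore

$$\rho=\mathbb E_-\Bigl[\mathbb E_y\,V^{-n}\prod_{a\le n}\Lambda(z_a,x^a)\ \Big|\ x^1,\dots,x^n\Bigr].\tag{10}$$

The next bounds concern only the randomness of $y$, and are uniform in all other variables. By (1), $\mathbb E_y\Lambda^t\le C_t$ for every real $t$. Jensen's inequality gives the same for $V$.

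The variable $\log\Lambda$ is a sum of $N-1$ independent terms of size $O(\varepsilon)$ and mean $O(\varepsilon^2)$, so $\|\log\Lambda\|_t\le C_t\sqrt\lambda$ for $t\ge1$. Using $|\Lambda-1|\le(1+\Lambda)|\log\Lambda|$, and then the Hölder and Minkowski inequalities, we get $\|V-1\|_t\le C_t\sqrt\lambda$. Since $\mathbb E_y\log V\le\log\mathbb E_yV=0$, Jensen's inequality also gives

$$\rho\ge e^{-C\lambda}\ge c>0.\tag{11}$$

**Expanding the density.** In (10), replace $V^{-n}$ by $\sum_{j\le2m+1}\binom{-n}{j}(V-1)^j$. The remainder is at most $C|V-1|^{2m+2}(1+V^{-n-2m-2})$, so it contributes $O(\lambda^{m+1})$. Next write

$$(V-1)^j=\Bigl\langle\int\prod_{a=n+1}^{n+j}\bigl(\Lambda(z_a,x^a)-1\bigr)\,dz_{n+1}\cdots dz_{n+j}\Bigr\rangle_- .$$

Define $R_{ab}(z,z')=N^{-1}\sum_{i<N}U(z,x_i^a)U(z',x_i^b)$. For any fixed set $B$ of replica indices, (1) gives

$$\mathbb E_y\prod_{a\in B}\Lambda(z_a,x^a)=\prod_{\{a,b\}\subset B}e^{\lambda R_{ab}(z_a,z_b)}+O(N\varepsilon^3).$$

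Write each exponential as $1+(e^{\lambda R_{ab}}-1)$ and expand over graphs. Inclusion–exclusion removes exactly the graphs with an isolated non-root. We obtain the terms $j\le2m+1$ of (3), with the kernel $\lambda R_{ab}$ on the edge $\{a,b\}$.

Let $\omega^{<m}$ be the truncation of $\omega$ at degree $m-1$, with $\omega^{<0}=0$. Replacing $R_{ab}$ by $\omega^{<m}$ changes each integrand by $O(\lambda|R_{ab}-\omega^{<m}|)$. After all replacements, the sum is $\nu_n^{\le m}+O(\lambda^{m+1})$ by (4). Hence, in $L^2(Q_{N-1}^{(n)}\otimes dz)$,

$$\|\rho-\nu_n^{\le m}\|\le C(\lambda D+\lambda^{m+1}+N\varepsilon^3),\qquad D^2=\mathbb E_-\bigl\langle\|R_{12}-\omega^{<m}\|_2^2\bigr\rangle_- .$$

**Using the induction hypothesis.** We claim that $D\le C(N^{-1/2}+\lambda^m)$. This is trivial for $m=0$. For $m\ge1$, the summands of $R_{12}(z,z')$ are independent with mean $\omega^{<m}(z,z')$ under $(\nu_2^{\le m-1})^{\otimes N}$. The induction hypothesis and (F2) give

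$$\mathbb E_{Q_N^{(2)}}\bigl(R_{12}(z,z')-\omega^{<m}(z,z')\bigr)^2\le C(N^{-1}+\lambda^{2m}).$$

By (11), the same bound holds under $Q_{N-1}^{(2)}$, which proves the claim. Since $N\varepsilon^3\le\lambda N^{-1/2}$, we conclude that

$$\|\rho-\nu_n^{\le m}\|\le C\eta,\qquad \eta=\lambda N^{-1/2}+\lambda^{m+1}.$$

**Tensorizing.** The density $\rho$ has total mass one. Letting $N\to\infty$ at fixed small $\lambda$ gives $\int\nu_n^{\le m}=1+O(\lambda^{m+1})$. The left side is a polynomial of degree at most $m$, so it is identically one.

For small $\lambda$ we have $1/2\le\nu_n^{\le m}\le2$. The conditional density of the last vector given the others is $\rho/\bar\rho$, where $\bar\rho=\int\rho\,dz$ satisfies $\bar\rho\ge c$ and $\|\bar\rho-1\|\le C\eta$. Its expected $\chi^2$ divergence from $\nu_n^{\le m}$ is therefore at most $C\eta^2$. Exchangeability and (F1) finish the proof. ∎

### B.2 Proof of Theorem 1 and Corollary 1

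**Part 1.** Apply Lemma 2 with $n=1$ and $m=k$. Since $N\lambda^{2k}$ is bounded, $Q_x$ is within total variation $o(1)$ of $(1+\lambda^kf_k)^{\otimes N}$. The function $f_k$ is bounded and centered. Under $P$, the sum $\sum_i\log(1+\lambda^kf_k(x_i))$ thus converges to $\mathcal N(-c^2\|f_k\|_2^2/2,\ c^2\|f_k\|_2^2)$. Now use (F3) and (9).

**Part 2.** Here $\nu_1^{\le m}=1$ for every $m$. Choose $m$ with $\gamma(2m+2)>1$, and use Lemma 2 and (9).

**Part 3.** Let $b=\|U\|_2^2>0$ and fix $\gamma>0$. Choose a symmetric step kernel $U'$ with $\|U-U'\|_2<\gamma$. Write $u_e,u'_e$ for the values of $U,U'$ at the labels of $e$. By the law of large numbers for U-statistics, the event

$$\mathcal L=\Bigl\{\sum_e u_e^2\ge bM/2,\quad \sum_e(u_e-u'_e)^2\le\gamma^2M\Bigr\}$$

has $P$-probability tending to one. Define

$$S=\sum_e\frac{u_e(A_e-w_e)}{w_e(1-w_e)},\qquad\mathcal A=\mathcal L\cap\{S>-bM\varepsilon^2/4\}.$$

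Under $P$, the statistic $S$ is centered with variance $O(N^2)$. Since $M\varepsilon^2\asymp N\lambda\gg N$, we have $P(\mathcal A)\to1$.

Under $Q$ and given $(x,Y)$, the edges are independent with means $w_e\ell_1(Y_e)/\ell_{w_e}(Y_e)$. So $S$ has conditional variance $O(N^2)$ and conditional mean $\sum_eg_e(Y_e)$, where $g_e=u_e(\ell_1-\ell_0)/\ell_{w_e}$. Decompose

$$g_e=\int g_e\,d\pi+\varepsilon u'_e\phi+h_e .$$

By (1), the three terms behave as follows.

- The first is $-\varepsilon^2u_e^2+O(\varepsilon^3)$. On $\mathcal L$, its sum is at most $-(b/2-o(1))M\varepsilon^2$.
- By (F4), the sum of the second is $O(\varepsilon N^{3/2})=o(M\varepsilon^2)$ in probability, uniformly in $x$.
- The third is $\pi$-centered and bounded by $C(\varepsilon|u_e-u'_e|+\varepsilon^2)$. For $x\in\mathcal L$, (8) and (F2) give $\mathbb E[(\sum_e h_e(Y_e))^2\mid x]\le C(\gamma+\varepsilon)^2(M\varepsilon^2)^2$.

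Chebyshev's inequality gives $\limsup Q(\mathcal A)\le C\gamma^2$, with $C$ independent of $\gamma$. Let $\gamma\to0$ and use the first equality in (9).

**The horizon.** Suppose $k<\infty$, and let $c_\alpha$ be the value of $c$ at which the limit in part 1 equals $\alpha$. Passing to subsequences shows that, for large $N$, we have $\Delta_N(T)<\alpha$ whenever $\sqrt N\lambda^k\le c_\alpha/2$. Also $\Delta_N(T)>\alpha$ when $\sqrt N\lambda^k=2c_\alpha$. Solving for $T$ gives the formula. For $k=\infty$, use part 2 with $\gamma$ arbitrarily small, and part 3 with $\lambda=\log N$.

**Corollary 1.** Here $\lambda\to0$. Lemma 2 with $m=0$ and (8) give $\mathrm{KL}(Q_A\|P_A)\le CN\lambda^2=o(N)$. Under $P$, a fixed deviation of $t(H,A)$ from $t(H,W)$ has probability at most $2e^{-cN}$ for large $N$, by vertex exposure. Apply (F2). ∎

## Appendix C. Computation of the first indices

*Proof of Proposition 1.* By Lemma 2, each $f_m$ has integral zero, so it suffices to compute it up to an additive constant. If $d$ is constant, induction in (4) shows that all coefficients of $\omega$ and $\nu_n$ are constant. Hence $k=\infty$.

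In general, put $\Gamma=e^{\lambda\omega}-1$, with the exponential taken pointwise, and $\bar\Gamma(z)=\int\Gamma(z,u)\,du$. We have $\omega=d\otimes d+O(\lambda)$. The only nonconstant one-edge term of $\nu_1$ is $-\bar\Gamma=-\lambda a_1d+O(\lambda^2)$, which gives $f_1$.

**Second order.** Suppose $a_1=0$. Then $\bar\Gamma=O(\lambda^2)$, so a graph with $j$ edges and a non-root leaf contributes $O(\lambda^{j+1})$. It follows that $\nu_2=1+\lambda\,d\otimes d+O(\lambda^2)$. With $g=Ud$, which has integral $a_2$, we obtain

$$\omega=d\otimes d+\lambda\,g\otimes g+\lambda^2\omega_2+O(\lambda^3),$$

$$\bar\Gamma=\lambda^2a_2\bigl(g+\tfrac12d^2\bigr)+\lambda^3\bigl(\omega_2\mathbf 1+(d,g)\,dg+\tfrac16a_3d^3\bigr)+O(\lambda^4).$$

Here $(\cdot,\cdot)$ is the $L^2$ inner product, $dg$ is a pointwise product, and kernels act as integral operators. Two-edge graphs contribute $O(\lambda^3)$ to $\nu_1$, which gives $f_2$.

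**Third order.** Suppose also $f_2=0$. Then $g=(3a_2-d^2)/2$, and $\bar\Gamma$ is constant up to $O(\lambda^3)$. Two-edge graphs now contribute $O(\lambda^4)$ to $\nu_1$. The only three-edge graph with a nonconstant contribution of order $\lambda^3$ is the triangle through the root, which gives $\lambda^3a_2^2d^2$. Thus

$$(d,f_3)=a_2^2a_3-(d,\omega_2\mathbf 1)-(d,g)(d^2,g)-\tfrac16a_3a_4 .$$

The nonconstant part of the $\lambda^2$ coefficient of $\nu_2$ comes from the edge and the two-edge path joining the roots. Up to a constant, that coefficient is $g\otimes g+\frac12d^2\otimes d^2-2a_2\,d\otimes d$. Since $U\mathbf 1=d$ and $a_1=0$,

$$(d,\omega_2\mathbf 1)=(g,g)(d,g)+\tfrac12a_3(d^2,g)-2a_2^2(d,g).$$

Substituting $(d,g)=-a_3/2$ and $(g,g)=(3a_2^2+a_4)/4$ gives the result. ∎

**The examples.** For $U=b(x+y-1)$, we have $a_1=0$, and $Ud$ is constant while $d^2$ is not. Hence $k=2$. For the two-block example, $d=b(\frac83,-\frac43)$ and $Ud=b^2(\frac{16}9,\frac{40}9)$. Then $a_1=0$ and $Ud+d^2/2$ is constant, while $a_3\ne0$ and $a_4=\frac32a_2^2$. Hence $k=3$.

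**Forward mixing.** Let $\lambda\le1$. Consider $\sum_e\phi(Y_e)$, and the sum of $\phi(Y_e)\phi(Y_{e'})$ over pairs of adjacent edges. Both statistics are centered under $\pi^{\otimes M}$. Under the forward law, their means are $M\varepsilon a_1$ and $N\binom{N-1}2\varepsilon^2a_2$. Under either law, their variances are $O(N^2+\varepsilon^2N^3)=O(N^2)$ and $O(N^3+\varepsilon^2N^4+\varepsilon^4N^5)=O(N^3)$. By Chebyshev's inequality, mixing requires $\varepsilon=O(N^{-1})$ if $a_1\ne0$, and $\varepsilon=O(N^{-3/4})$ if $a_2\neq0$.

## Appendix D. Proof of the Parisi profile

We first show that the labels are asymptotically uniform. We then compute the posterior energy and use it to identify the conditional law of each edge. Throughout, $\varepsilon\asymp N^{-1/2}$ and $r=r(\beta)$.

Replace $x_i$ by its block $s_i\in\{\pm1\}$ and write $s_e=s_is_j$, so that $w_e=\mu+\delta s_e$. Put $\theta=\delta(\ell_1-\ell_0)/\ell_\mu$ and $\theta_e=\theta(Y_e)$. The posterior is

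$$G(s)\ \propto\ \prod_e(1+\theta_es_e)\ \propto\ \exp\sum_eJ_es_e,\qquad J_e=\operatorname{artanh}\theta_e .$$

We have $|\theta|\le1/2$. By (1), including its orthogonality relations,

$$\theta=\varepsilon\delta\phi+O(\varepsilon^2),\qquad\mathbb E_\pi\theta=O(\varepsilon^4),\qquad\mathbb E_\pi\theta^3=\varepsilon^3\delta^3\,\mathbb E_\pi\phi^3+O(\varepsilon^4).\tag{12}$$

Let $m_e=\langle s_e\rangle_{-e}$. Since $G_{-e}=G\,(1+O(\varepsilon))$, we have $m_e=\langle s_e\rangle+O(\varepsilon)$.

### D.1 The labels

The labels would be exactly uniform if $\theta$ had a symmetric law. The next lemma controls the asymmetry at every temperature.

**Lemma 3 (Uniform labels).** $\mathrm{KL}(Q_s\|P_s)\le C/N$.

*Proof.* For $0\le j<N$, let $\rho_j(s^1,\dots,s^n)=\mathbb E\prod_aG(s^a)$, computed after replacing $\theta_{iN}$ by $-\theta_{iN}$ for all $i\le j$. Then $\rho_0$ is the law of $n$ replicas. Also, $\rho_{N-1}$ is $\rho_0$ evaluated after flipping spin $N$ in every replica.

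For $e=\{j,N\}$,

$$\prod_aG(s^a)=F(\theta_e)\prod_aG_{-e}(s^a),\qquad F(t)=\prod_{a\le n}\frac{1+ts^a_e}{1+tm_e}.$$

On $[-1/2,1/2]$, the function $F$ is bounded below by a positive constant and has bounded derivatives. Integrating over $\theta_e$ alone, (12) gives

$$\mathbb E[F(\theta_e)-F(-\theta_e)]=\tfrac13F'''(0)\,\mathbb E\theta^3+O(\varepsilon^4).\tag{13}$$

Each replacement therefore changes $\rho_j$ by a factor $1+O(\varepsilon^3)$. For every fixed $n$, it follows that

$$\rho_j=\rho_0\,\bigl(1+O(N^{-1/2})\bigr)\quad\text{pointwise, for all }j.\tag{14}$$

Take $n=3$. By (14) and exchangeability, the law of the vector $(s_i^1s_i^2s_i^3)_i$ changes by a factor $1+O(N^{-1/2})$ when any coordinate is flipped. By (F1), its entropy relative to the uniform law is bounded. With $R_{abc}=N^{-1}\sum_is_i^as_i^bs_i^c$, (F2) then gives

$$\mathbb E\langle R_{123}^2\rangle\le C/N.\tag{15}$$

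Now take $n=1$, so that $F'''(0)=6(s_em_e^2-m_e^3)$. Use (13), replace $G_{-e}$ by $G$, and apply (14) with $n=4$. This gives

$$\rho_{j-1}(s)-\rho_j(s)=2\,\mathbb E\theta^3\;\mathbb E\bigl\langle\mathbf 1_{s^1=s}\,(s_e^1s_e^2s_e^3-s_e^2s_e^3s_e^4)\bigr\rangle+O(N^{-2})\rho_0(s).$$

Summing over $j$,

$$\frac{|\rho_0(s)-\rho_{N-1}(s)|}{\rho_0(s)}\le\frac C{\sqrt N}\,\mathbb E\bigl[|R_{123}|+|R_{234}|\ \big|\ s^1=s\bigr]+\frac CN .$$

The square of the left side bounds the $\chi^2$ divergence of the conditional law of $s_N$ from a fair coin. By (15), its expectation is $O(N^{-2})$. Apply (F1). ∎

### D.2 The energy

**Lemma 4 (Energy).** *The variable $\mathcal E=(M\varepsilon\delta)^{-1}\sum_es_e\phi(Y_e)$ converges to $1-r$ in $L^2(Q)$.*

*Proof.* Let $\mathcal H(s)=\operatorname{sgn}(\delta)N^{-1/2}\sum_e\phi(Y_e)s_e$. The limit defining $\mathsf F$ is unchanged if the Gaussians are replaced by i.i.d. centered variables with unit variance and finite third moment [16]. Together with McDiarmid's inequality, this gives $N^{-1}\log\sum_se^{b\mathcal H(s)}\to\mathsf F(b)$ in probability, for each $b>0$.

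Fix $\gamma>0$. Since $\mathsf F$ is differentiable at $\beta$, Chernoff's bound shows that the measure proportional to $e^{\beta\mathcal H}$ gives mass at most $e^{-cN}$ to $\{|\mathcal H/N-\mathsf F'(\beta)|>\gamma\}$, with probability tending to one.

The differences $J_e-\varepsilon\delta\phi(Y_e)$ have size $O(\varepsilon^2)$ and mean $O(\varepsilon^3)$. By (F4) and $\varepsilon|\delta|\sqrt N\to\beta$,

$$\max_s\Bigl|\sum_eJ_es_e-\beta\mathcal H(s)\Bigr|=o(N)\quad\text{in probability}.$$

The exponential bound therefore passes to $G$. Hence $\mathcal E\to2\mathsf F'(\beta)/\beta=1-r$ in $Q$-probability, by (5). Fact (F4) bounds the fourth moment of $\mathcal E$, which gives convergence in $L^2$. ∎

### D.3 A second replica

Let $s'$ be a replica. Set $\tau_i=s_is'_i$, $\tau_e=\tau_i\tau_j$, $R=N^{-1}\sum_i\tau_i$, and $t_e=\mathbb E[\tau_e\mid s,A]$. The overlap $R$ need not concentrate. The next lemma shows that the conditional means $t_e$ do.

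**Lemma 5 (Conditional overlap).** $M^{-1}\sum_e\mathbb E(t_e-r)^2\to0$.

*Proof.* We have $\hat w_e=\mu+\delta m_e$ and

$$\mathbb E[s_em_e\mid s,A]=t_e+O(\varepsilon).\tag{16}$$

**The average over edges.** Equations (7) and (16) give

$$\mathbb E[\mathcal E\mid s,A]=1+\frac1{M\delta}\sum_es_e(A_e-w_e)-\frac1M\sum_et_e+O(\varepsilon).$$

The second term tends to zero in $L^2$, by (8) and (F2). Also $M^{-1}\sum_e\tau_e=R^2+O(1/N)$. Lemma 4 therefore implies

$$\mathbb E[R^2\mid s,A]\to r\quad\text{in }L^2.\tag{17}$$

**Variation between edges.** Let $c_e=t_e-r$, a bounded function of $(s,A)$, and put

$$X=\frac1M\sum_ec_e(\tau_e-R^2).$$

Consider first the law $\widetilde Q=Q_{s,s'}\otimes P_{A|s}$. Condition on $s$, on $A$, and on the sums of $\tau$ over the two blocks of $s$. By exchangeability, the entries of $\tau$ are then arranged uniformly within each block, independently for the two blocks.

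By Lemma 3, both $N^{-1}\sum_is_i$ and $N^{-1}\sum_is_i\tau_i=N^{-1}\sum_is_i'$ tend to zero in probability. So both blocks have size $N/2+o(N)$, and both block averages of $\tau$ equal $R+o(1)$, in probability.

Compare sampling with and without replacement. The conditional mean of a product of two distinct entries of $\tau$ is $R^2+o(1)$, and for four distinct entries it is $R^4+o(1)$, uniformly in the entries. Pairs of edges that share a vertex contribute $O(1/N)$ to $X^2$. Hence $\mathbb E_{\widetilde Q}X^2\to0$.

By (8), $\mathrm{KL}(Q_{s,s',A}\|\widetilde Q)$ is bounded. Fact (F2) then shows that $X\to0$ in $Q$-probability. Since $X$ is bounded, $\mathbb E_QX\to0$. Finally, by (17),

$$\frac1M\sum_e\mathbb Ec_e^2=\frac1M\sum_e\mathbb E[c_e(\tau_e-r)]=\mathbb EX+\mathbb E\Bigl[\frac1M\sum_ec_e\,\bigl(\mathbb E[R^2\mid s,A]-r\bigr)\Bigr]\to0 .\qquad∎$$

### D.4 Proof of Theorem 2

**The output law.** Let $P^*$ have uniform labels and, given the labels, independent edges with means

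$$w_e^*=w_e-\varepsilon^2\delta\,r\,w_e(1-w_e)s_e .$$

This is the block model with parameters $p^*,q^*$. By (6) and (16),

$$Q(A_e=1\mid s,A_{-e})-w_e^*=-\varepsilon^2\delta\,w_e(1-w_e)s_e\,\mathbb E[t_e-r\mid s,A_{-e}]+O(\varepsilon^3).$$

Since $M\varepsilon^4=O(1)$, Fact (F1) and Lemmas 3 and 5 give

$$\mathrm{KL}(Q_{s,A}\|P^*)\le\frac CN+C\varepsilon^4\sum_e\mathbb E(t_e-r)^2+CM\varepsilon^6\to0 .$$

By (9), it remains to compute $\mathrm{TV}(P^*,P_{s,A})$. Under $P$ and given $s$, the log-likelihood ratio is a sum of independent terms of size $O(1/N)$. It converges to $\mathcal N(-c^2/2,c^2)$, where

$$c^2=\lim\sum_e\frac{(w_e^*-w_e)^2}{w_e(1-w_e)}=\beta^4r^2\,\frac{p(1-p)+q(1-q)}{(p-q)^2}$$

and the limit is in probability. Fact (F3) gives the stated profile.

**Singularity at $\beta=1$.** We use the signed-cycle argument of [11, 12]. For $j\ge3$, let $C_j$ be the sum of $\prod_e\phi(Y_e)$ over all $j$-cycles, divided by the square root of their number. Under $\pi^{\otimes M}$, these variables are centered and orthonormal.

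Under the forward law and given $s$, the variables $s_e\phi(Y_e)$ are independent, with mean $\varepsilon\delta$ and variance $1+O(\varepsilon)$. The signs $s_e$ cancel around a cycle, so we may expand $C_j$ in the centered versions of these variables.

- The square of the constant term tends to $1/(2j)$.
- The top-degree terms are asymptotically orthonormal.
- The terms indexed by unions of $h\ge1$ disjoint paths with $i$ edges in total have variance $O(N^{j-i-h}\varepsilon^{2(j-i)})=O(N^{-h})$.

Weight $C_3,\dots,C_L$ by their limiting forward means and add them. The resulting statistic has limiting means $0$ and $b_L=\sum_{j=3}^L1/(2j)$ under the two laws, and limiting variance $b_L$ under both. By Chebyshev's inequality, the distance between the laws is at least $1-8/b_L-o(1)$. Let $L\to\infty$. ∎

## Appendix E. Proof of the collapse theorem

We keep the notation of Appendix D, but now $T$ is fixed. The estimates (12) do not involve $N$, and they give

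$$\bar J:=\mathbb EJ_e=\tfrac13\varepsilon^3\delta^3\,\mathbb E_\pi\phi^3+O(\varepsilon^4).$$

The skewness of a Beta law has the sign of $1-2\mu=1-p-q$. The hypothesis therefore gives $\bar J>0$ for all sufficiently large $T$.

By Hoeffding's inequality, every cut with $1\le j\le N/2$ vertices on one side has total coupling at least $j(N-j)\bar J/2$, except on an event of probability at most $\sum_{j\ge1}N^je^{-c_TjN}=o(1)$. Outside that event,

$$G(s\text{ is not constant})\le\sum_{j\ge1}N^je^{-jN\bar J/2}=o(1).$$

Given $Y$ and a constant $s$, the edges are independent with means $p\,\ell_1(Y_e)/\ell_p(Y_e)$. So $A$ can be coupled, with failure probability $o(1)$, to a graph that always uses these means. The $Y_e$ are independent with law $\pi$, so that graph is $G(N,p_T)$. Finally, (1) gives $p_T=p+O(\varepsilon^2)$. ∎
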